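\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp Last Iterate Rates of AdaGrad-Norm:\\ Exact Constant, Noise, and H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{P} proved that, with a tuned base stepsize, the last iterate of AdaGrad-Norm has worst-case error of order $GR/N^{1/4}$ on deterministic convex Lipschitz problems. We strengthen this theorem in three ways. First, we show that the optimally tuned worst-case error equals $(2^{-7/4}+o(1))GR/N^{1/4}$. Second, we prove that the rate $N^{-1/4}$ persists, with no logarithmic loss, for stochastic subgradients with finite variance on unbounded domains. Third, for unconstrained problems with $\nu$-H\"older gradients, we determine the worst-case error up to constant factors, both for exact gradients and for noise with any moment $p\in[2,\infty]$. With exact gradients, the rate undergoes a phase transition at $\nu=1/3$. The stochastic bounds come from a potential whose random weight absorbs the bias of the adaptive stepsize.
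\end{abstract}

\section{Introduction}

AdaGrad \citep{MS,DHS} scales its steps by the accumulated squared subgradients. Its classical guarantees concern an average of the iterates, although implementations usually return the final point. For the scalar version, AdaGrad-Norm, \citet{P} showed that this distinction is polynomial: on convex Lipschitz problems, the best worst-case rate of the final point is $N^{-1/4}$ rather than $N^{-1/2}$.

Their upper and lower bounds differ by a constant factor. Their analysis also requires exact subgradients and does not exploit smoothness, and they list the stochastic and smooth cases as open. \citet{OW} have since shown that, with fixed parameters, the stochastic method has no uniform last-iterate rate at all. To our knowledge, what a tuned base stepsize achieves under noise has remained unknown.

\paragraph{Contributions.} We study the same unmodified method.
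\begin{itemize}
\item We give a trajectory-dependent bound that is smaller than the main bound of \citet{P} on every trajectory. It identifies the worst-case error up to a factor $1+o(1)$, and hence the optimal constant and base stepsize (Theorem~\ref{th:exact} and Corollary~\ref{cor:exact}).
\item We prove the tight rate $N^{-1/4}$ in expectation under only a second-moment bound on the oracle. Neither the domain nor the noise needs to be bounded (Theorem~\ref{th:noise}).
\item We obtain matching upper and lower bounds under H\"older smoothness, logarithms included (Theorem~\ref{th:holder} and Table~\ref{tab}).
\end{itemize}

\paragraph{Structure of the paper.} We fix the setting in Section~\ref{s:prelim}, review earlier results in Section~\ref{s:related}, state ours in Section~\ref{s:main}, and conclude in Section~\ref{s:concl}. Appendices~\ref{a:exact}--\ref{a:lower} contain all proofs.

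\section{Preliminaries}\label{s:prelim}

\paragraph{Notation.} All norms are Euclidean, $P_X$ is the projection onto $X$, and $a_+=\max\{a,0\}$. We write $\E_k$ for expectation conditional on the first $k$ iterations.

\paragraph{Problem setup.} We minimize $f:\R^d\to\R$ over a closed convex set $X$, starting from $x^1\in X$. The first assumption is in force throughout, and the second only where stated.

\begin{assumption}[Convex Lipschitz problem]\label{as:1}
The function $f$ is convex, its subgradients at points of $X$ have norm at most $G$, and it has a minimizer $x^*$ over $X$ with $\|x^1-x^*\|\le R$.
\end{assumption}

\begin{assumption}[H\"older smoothness]\label{as:2}
$X=\R^d$, $f$ is differentiable, and for some $L>0$ and $\nu\in(0,1]$ we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$.
\end{assumption}

At iteration $k$, an \emph{exact oracle} returns some $g^k\in\partial f(x^k)$. For $p\in[2,\infty]$, a \emph{$p$-oracle} returns a random vector $g^k$ with
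\[
\E_{k-1}g^k\in\partial f(x^k),\qquad (\E_{k-1}\|g^k\|^p)^{1/p}\le G,
\]
where $p=\infty$ means that $\|g^k\|\le G$ almost surely. The case $p=2$ covers finite variance, with $G^2$ the squared Lipschitz constant plus the variance. As in \citet{P} and \citet{OW}, the oracle may depend on the iteration number.

\paragraph{Considered method.} Given a base stepsize $h>0$, AdaGrad-Norm performs, for $k=1,\dots,N$,
\[
x^{k+1}=P_X(x^k-h_kg^k),\qquad h_k=\frac{h}{\sqrt{G^2+\sum_{i=1}^k\|g^i\|^2}}.
\]
We use the abbreviations
\[
f^*=f(x^*),\quad \Delta_k=f(x^k)-f^*,\quad y_k=\frac{\|g^k\|^2}{G^2},\quad s_k=1+\sum_{i=1}^ky_i,\quad b_k=\sqrt{s_k},
\]
so that $h_k=h/(Gb_k)$. Let $W(N,h)$ be the supremum of $\Delta_{N+1}$ over all dimensions, all problems satisfying Assumption~\ref{as:1}, and all exact oracles. Let $W_p(N,h)$ be the corresponding supremum of $\E\Delta_{N+1}$ for $p$-oracles. When Assumption~\ref{as:2} is also imposed, we write $W^\nu$ and $W_p^\nu$.

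\section{Related Works}\label{s:related}

\paragraph{The last iterate of AdaGrad.} With $S=s_{N-1}$ (their $N^{2\delta}$) and $h=RN^{-\gamma}$, $\gamma\in(0,1/2]$, Theorem~4.1 of \citet{P} reads
\begin{equation}\label{eq:old}
\Delta_{N+1}\le\frac{GR^2\sqrt{S+1}}{2h(2N+1)}+Gh\left(\frac{(4\log S+5)\sqrt{S+1}}{4\max\{S-1,1\}}+\frac{\sqrt{S+1}}{2S}+\frac1{2\sqrt S}\right).
\end{equation}
One of their lower bounds waits at a minimizer and makes a large step at the end. We reuse this idea of waiting. \citet{OW} use delayed noise to rule out a uniform last-iterate rate for fixed $h$. Their Theorems~3.8 and~3.10 bound the error of the \emph{average} from below, using oracles with rare jumps and with constant magnitude. We adapt both oracles in Appendix~\ref{a:noisy}. \citet{Liu} obtains last-iterate bounds for a different method, in which the AdaGrad step is multiplied by a linearly decaying factor.

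\paragraph{Last-iterate techniques.} The moving reference point in Lemma~\ref{l:step} is due to \citet{ZG}, and \citet{LZ} extended it to stochastic and smooth problems. \citet{CR} analyze prescribed stepsizes through a Moreau envelope whose parameter tracks the remaining sum of stepsizes; they credit an earlier observation to Grimmer and Shen. We use this formulation too. Comparing the AdaGrad step with a predictable surrogate goes back to \citet{WWB}. Our logarithmic lower bound for exact gradients modifies the harmonic construction of \citet{H} so that it survives smoothing.

\paragraph{Adaptivity to smoothness.} Averaged iterates of AdaGrad-Norm adapt to smoothness and H\"older smoothness \citep{LYC,O}. \citet{LNEN} study unconstrained smooth problems and obtain last-iterate rates for modified algorithms. \citet{TG} bound the last iterate of normalized gradient descent under H\"older smoothness, where the loss relative to averaging is at most polylogarithmic.

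\section{Main Results}\label{s:main}

\paragraph{Key technical novelty.} Last-iterate arguments weight each iteration by the inverse of the remaining sum of stepsizes. For stochastic AdaGrad, this sum depends on future noise. We replace its inverse by the adapted weight
\begin{equation}\label{eq:w}
w_k=\frac{1+1/b_k}{1/\lambda+\sqrt{s_k+N-k}-\sqrt{s_k}},\qquad\lambda\in(0,1].
\end{equation}
The reciprocal of the denominator is concave in $s_k$, so a second moment controls its expected growth. The numerator decreases whenever the stepsize does, and this pays for the correlation between $h_k$ and $g^k$. The parameter $\lambda$ is used only in the analysis, where it is matched to the smoothness of $f$.

We begin with the setting of \citet{P}. For $S\ge1$, define
\[
\psi(S)=\frac1{\sqrt{S+1}}+\frac{\sqrt{S+1}}{4(S+2)}\,\Lambda(S),\qquad
\Lambda(S)=\log\frac{S(S+1)}2+\frac{(S-2)_+^2}{2S(S+2)}.
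\]

\begin{theorem}\label{th:exact}
Let the oracle be exact and $S=s_{N-1}$. For all $N\ge1$ and $h>0$,
\begin{equation}\label{eq:new}
\Delta_{N+1}\le\frac{GR^2}{4h}\min\left\{\frac{\sqrt{S+1}}{N+1},\ \frac1{2(\sqrt{N+3}-\sqrt2)}\right\}+Gh\,\psi(S).
\end{equation}
Moreover, $\psi(S)\le\min\{1/\sqrt2,\ (9+4\log S)/(8\sqrt S)\}$.
\end{theorem}

Since $\Lambda(S)\le2\log S+1/2$, a termwise comparison shows that \eqref{eq:new} is smaller than \eqref{eq:old} for every $S$. It also has the right leading constants in the worst case.

\begin{corollary}\label{cor:exact}
Let $Q=\max\{Gh/\sqrt2,\ GR^2/(8h\sqrt N)\}$. There is an absolute constant $C$ such that, for all $N\ge1$ and $h\ge R/(4\sqrt N)$,
\[
Q\le W(N,h)\le\big(1+CN^{-1/4}\log(eN)\big)\,Q.
\]
Furthermore,
\[
\inf_{h>0}W(N,h)=\big(2^{-7/4}+o(1)\big)\frac{GR}{N^{1/4}},
\]
and $h=2^{-5/4}RN^{-1/4}$ is asymptotically optimal.
\end{corollary}
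\begin{proof} Both statements are proved in Appendix~\ref{a:exact}.\end{proof}

The optimal constant is approximately $0.297$. For comparison, the worst case of \eqref{eq:old} at $\gamma=1/4$ exceeds $4GR/N^{1/4}$, as one sees by taking $S=2$. The next theorem removes the need for exact subgradients.

\begin{theorem}\label{th:noise}
For every $2$-oracle, every $N\ge1$, and every $h>0$,
\[
\E\Delta_{N+1}\le\frac{GR^2}{h\sqrt{N+1}}+15\,Gh.
\]
Consequently, $\inf_{h>0}W_p(N,h)=\Theta(GR/N^{1/4})$ for all $p\in[2,\infty]$, with absolute constants.
\end{theorem}
\begin{proof} See Appendix~\ref{a:noise}.\end{proof}

Finally, we determine how much smoothness helps. From here on, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $G,L,R,\nu,p$. We set
\[
t=\frac hR,\qquad \ell=\log\frac et,\qquad \beta=\frac{1+\nu}{1-\nu},\qquad \kappa=\frac{(p-1)(1+\nu)}{p-1+\nu}.
\]

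\begin{theorem}\label{th:holder}
Uniformly in $N\ge1$ and $N^{-1/2}\le t\le1$,
\begin{align}
W^\nu(N,h)&\asymp\frac1{t^2N}+\frac1{t^{1-\nu}N^{(1+\nu)/2}}+t^\beta\ell, &&0<\nu<1,\label{eq:a}\\
W^\nu_p(N,h)&\asymp\frac1{t\sqrt N}+t^\kappa, &&0<\nu\le1,\ 2\le p<\infty,\label{eq:b}\\
W^\nu_\infty(N,h)&\asymp\frac1{t\sqrt N}+(t\sqrt\ell)^{1+\nu}, &&0<\nu\le1.\label{eq:c}
\end{align}
For $t\notin[N^{-1/2},1]$, each left-hand side is $\gtrsim1$.

For exact gradients and $\nu=1$, we have $W^1(N,h)\gtrsim\min\{1,1/(t^2N)\}$ for all $h$. In addition, $W^1(N,h)\lesssim1/(t^2N)$ if $h\le\min\{R,G/L\}$, and $W^1(N,h)\gtrsim1$ if $h\ge256G/L$.
\end{theorem}
\begin{proof} Appendix~\ref{a:upper} proves the upper bounds, and Appendix~\ref{a:lower} the lower bounds.\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Oracle & Smoothness & Optimally tuned worst-case error\\
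\midrule
exact & $0<\nu<1/3$ & $N^{-\frac{(1+\nu)^2}{2(2-\nu+\nu^2)}}(\log N)^{\frac{(1-\nu)^2}{2-\nu+\nu^2}}$\\
exact & $1/3\le\nu\le1$ & $N^{-\frac{1+\nu}{3-\nu}}(\log N)^{\frac{2(1-\nu)}{3-\nu}}$\\
$2\le p<\infty$ & $0<\nu\le1$ & $N^{-\frac{\kappa}{2(1+\kappa)}}$\\
$p=\infty$ & $0<\nu\le1$ & $(\log N/N)^{\frac{1+\nu}{2(2+\nu)}}$\\
\bottomrule
\end{tabular}
\caption{Last-iterate rates under Assumptions~\ref{as:1} and~\ref{as:2}.}\label{tab}
\end{table}

\begin{corollary}
As $N\to\infty$, the infimum over $h>0$ of the worst-case error has exactly the order given in Table~\ref{tab}.
\end{corollary}
\begin{proof}
The exact case with $\nu=1$ is immediate. In \eqref{eq:a}--\eqref{eq:c}, the last term increases on $(0,1]$ and the others decrease. The minimum therefore has the order of the last term at the rightmost point where it crosses another term. The crossings in \eqref{eq:a} satisfy
\[
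t^{\beta+2}\asymp\frac1{N\log N}\qquad\text{and}\qquad t^{\beta+1-\nu}\asymp\frac1{N^{(1+\nu)/2}\log N},
\]
and give the second and first rows, respectively. The first row has the slower power of $N$ exactly when $(1-3\nu)(1-\nu)>0$. At $\nu=1/3$, the second row has the larger logarithm. The crossings in \eqref{eq:b} and \eqref{eq:c} satisfy $t^{1+\kappa}=N^{-1/2}$ and $(t\sqrt\ell)^{2+\nu}\asymp\sqrt{\log N/N}$.
\end{proof}

With exact gradients, every $\nu>0$ improves on $N^{-1/4}$, but every $\nu<1$ leaves a polynomial gap to the averaged rate $N^{-(1+\nu)/2}$. With noise and Lipschitz gradients, the exponent is $(p-1)/(3p-2)$, which increases from $1/4$ towards $1/3$. Under finite variance alone, smoothness gives no gain.

\section{Conclusion}\label{s:concl}

We found the exact constant in the $N^{-1/4}$ last-iterate rate of AdaGrad-Norm, extended the rate to finite-variance noise, and determined its counterparts under H\"older smoothness. Our hard instances depend on $N$ and $h$, and some use time-dependent noise, so faster rates may hold for i.i.d.\ additive noise. We also leave open high-probability bounds, constrained H\"older problems, and the exact constant under noise.

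\appendix

\section{Proofs of Theorem~\ref{th:exact} and Corollary~\ref{cor:exact}}\label{a:exact}

\subsection{Proof Sketch}

We track the Moreau envelope
\[
M_k(\tau)=\min_{z\in X}\Big\{f(z)-f^*+\frac{\|x^{k+1}-z\|^2}{2\tau}\Big\},\qquad\tau>0.
\]
It is nonincreasing in $\tau$, and $M_0(\tau)\le\min\{R^2/(2\tau),GR\}$. Unrolling a one-step recursion leaves a sum, which we compare with an integral. The key lemma shows that the resulting bound is largest when all subgradients before the last one vanish.

\subsection{Key Lemma}

\begin{lemma}\label{l:psi}
For $S\ge1$, we have $\psi(S)\le\min\{1/\sqrt2,\ (9+4\log S)/(8\sqrt S)\}$.
\end{lemma}
\begin{proof}
The second bound follows from $\Lambda(S)\le2\log S+1/2$. With $r=\sqrt{(S+1)/2}\ge1$, the first is equivalent to $\Lambda(S)\le(4+2/r^2)(r-1)$. This is the sum of the three inequalities
\[
\log S\le\Big(2+\frac2{r^2}\Big)(r-1),\quad
\log\frac{S+1}2\le2(r-1)-\frac{(r-1)^2}r,\quad
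\frac{(S-2)_+^2}{2S(S+2)}\le\frac{(r-1)^2}r.
\]
For the first, use $\log S\le(S-1)/\sqrt S=2(r-1)(r+1)/\sqrt{2r^2-1}$ and
\[
r^4(r+1)^2\le2r^4(r^2+1)\le(r^2+1)^2(2r^2-1).
\]
The second is the standard inequality $2\log r\le r-1/r$. For the third, let $S>2$ and multiply
\[
\frac{S-2}S\le\frac{S-1}{S+1}=1-\frac1{r^2}\le\frac{2(r-1)}r
\quad\text{by}\quad
\frac{S-2}{S+2}=\frac{2S}{S+2}-1\le\sqrt{\frac S2}-1\le r-1.\qedhere
\]
\end{proof}

\subsection{Technical Results}

\begin{lemma}[after \citealp{ZG}]\label{l:step}
Let $z\in X$, $a,w\ge0$, and $\bar g\in\partial f(x^k)$. Put $z^+=(z+ax^k)/(1+a)$ and $u=x^k-z^+=(x^k-z)/(1+a)$. For any oracle,
\[
f(z^+)+\frac w2\|x^{k+1}-z^+\|^2\le f(z)+\ip{a\bar g-wh_kg^k}{u}+\frac w2\|u\|^2+\frac w2h_k^2\|g^k\|^2.
\]
In particular, for an exact oracle,
\begin{equation}\label{eq:rec}
M_k(\tau)\le M_{k-1}\Big(\frac{(\tau+h_k)^2}\tau\Big)+\frac{h_k^2\|g^k\|^2}{2\tau}.
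\end{equation}
\end{lemma}
\begin{proof}
Convexity gives $f(z^+)-f(z)\le a(f(x^k)-f(z^+))\le a\ip{\bar g}u$. Since $z^+\in X$, we also have $\|x^{k+1}-z^+\|\le\|u-h_kg^k\|$. Expanding the square proves the first claim. For \eqref{eq:rec}, take $\bar g=g^k$, $w=1/\tau$, $a=h_k/\tau$, and minimize over $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}

Dividing points by $h$ and function values by $Gh$, we may assume $G=h=1$. For $z\in X$, Lipschitz continuity gives $f(x^{N+1})\le f(z)+\|x^{N+1}-z\|^2/(2h_N)+h_N/2$. Hence, by \eqref{eq:rec},
\[
\Delta_{N+1}\le M_N(h_N)+\frac{h_N}2\le M_{N-1}(4h_N)+\frac{1+y_N}{2\sqrt{S+y_N}}
\le M_{N-1}\Big(\frac4{\sqrt{S+1}}\Big)+\frac1{\sqrt{S+1}}.
\]
The last step uses $y_N\le1$ and the fact that $(1+y)/\sqrt{S+y}$ increases in $y$.

For $0\le k\le N-1$, set $\tau_k=4/\sqrt{S+1}+2\sum_{i=k+1}^{N-1}h_i$. Then $(\tau_k+h_k)^2/\tau_k\ge\tau_{k-1}$ for $k\ge1$. Since $h_i\ge y_i/\sqrt{S+1}$, we also have $\tau_k\ge2(S+2-s_k)/\sqrt{S+1}$. Iterating \eqref{eq:rec} yields
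\[
M_{N-1}(\tau_{N-1})\le M_0(\tau_0)+\frac{\sqrt{S+1}}4\sum_{k=1}^{N-1}y_k\chi(s_k),\qquad\chi(s)=\frac1{s(S+2-s)}.
\]
Because $s_k-s_{k-1}=y_k\le1$, each term satisfies $y_k\chi(s_k)\le\int_{s_{k-1}}^{s_k}(\chi+(\chi')_+)$. The function $\chi$ decreases up to $(S+2)/2$ and increases afterwards, so
\[
\int_1^S\chi=\frac1{S+2}\log\frac{S(S+1)}2,\qquad\int_1^S(\chi')_+=\frac{(S-2)_+^2}{2S(S+2)^2}.
\]
Thus $\Delta_{N+1}\le M_0(\tau_0)+\psi(S)$. Finally, $s_i\le\min\{S,i+1\}$ for $i<N$, and $S\le N$. Therefore
\[
\frac{\tau_0}2\ge\frac{N+1}{\sqrt{S+1}}\qquad\text{and}\qquad\frac{\tau_0}2\ge\sum_{i=1}^{N+1}\frac1{\sqrt{i+1}}\ge2(\sqrt{N+3}-\sqrt2).
\]
Use $M_0(\tau_0)\le R^2/(2\tau_0)$, undo the scaling, and apply Lemma~\ref{l:psi}. \qed

Using $M_0\le GR$ instead, at every horizon, gives a bound needed later:
\begin{equation}\label{eq:bounded}
\Delta_k\le G(R+h)\quad\text{for all }k.
\end{equation}

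\subsection{Proof of Corollary~\ref{cor:exact}}

If $S\le\sqrt N$, the two terms of \eqref{eq:new} are at most $2\sqrt2N^{-1/4}Q$ and $Q$. If $S>\sqrt N$, they are at most $(1+O(N^{-1/2}))Q$ and $O(N^{-1/4}\log(eN))Q$. This proves the upper bound.

The lower bounds are essentially those of \citet{P}. For $f(x)=G|x|$, $x^1=0$, $g^1=\dots=g^{N-1}=0$ and $g^N=G$, the error is $Gh/\sqrt2$. Their second example gives the other term of $Q$ up to rounding, which the following planar example avoids. Let
\[
f(x)=\sigma|x_1|+\sqrt{G^2-\sigma^2}\,|x_2|,\qquad x^1=(R,0),\qquad\sigma=\min\Big\{G,\frac{GR}{4h\sqrt N}\Big\},
\]
and always return a subgradient of norm $G$. Then $\sum_kh_k\le2h\sqrt N/G$, so the first coordinate remains at least $R/2$ and $\Delta_{N+1}\ge\sigma R/2$. This equals $GR^2/(8h\sqrt N)$ if $h\ge R/(4\sqrt N)$, and $GR/2$ otherwise. Minimizing $Q$ over $h$ completes the proof. \qed

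\section{Proof of Theorem~\ref{th:noise}}\label{a:noise}

\subsection{Key Lemma}

\begin{lemma}\label{l:master}
For every $p$-oracle with $p\in[2,\infty]$ and every $\lambda\in(0,1]$, there is a random point $z\in X$ such that
\[
\E\Big[f(z)-f^*+\frac{\lambda G}{2h}\|x^{N+1}-z\|^2\Big]
\le\frac{GR^2}{h\sqrt{N+1}}+Gh\Big(4(2\lambda)^{1-2/p}+10\lambda+2\lambda\log\frac1\lambda\Big).
\]
\end{lemma}
\begin{proof}
Again assume $G=h=1$. Each step has length at most $1$, so all expectations below are finite.

\emph{Step 1: the weights.} For $s\ge1$ and integers $n\ge0$, let
\[
V_n(s)=\big(1/\lambda+\sqrt{s+n}-\sqrt s\big)^{-1}\in(0,\lambda].
\]
Then $V_0=\lambda$, and for $n\ge1$ we have $V_n=\lambda\omega/(\lambda+\omega)$ with $\omega(s)=(\sqrt{s+n}+\sqrt s)/n$. Hence $V_n$ is nondecreasing and concave, while $V_n(s)/\sqrt s$ is nonincreasing. Moreover, $V_{n+1}\le V_n$ and
\[
\frac1{V_n(s+1)}=\frac1{V_{n+1}(s)}-(\sqrt{s+1}-\sqrt s)\ge\frac1{V_{n+1}(s)}-\frac1{2\sqrt s}.
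\]
Since $(1-x/2)^{-1}\le1+x$ on $[0,1]$, it follows that
\begin{equation}\label{eq:V}
V_n(s+1)\le V_{n+1}(s)\big(1+V_{n+1}(s)/\sqrt s\big).
\end{equation}
Put $v_k=V_{N-k}(s_k)$, so that the weight \eqref{eq:w} is $w_k=(1+1/b_k)v_k\le2v_k$.

\emph{Step 2: the potential.} Let $z^0=x^*$. At iteration $k$, abbreviate $n=N-k$, $b=b_{k-1}$, $s=b^2$, and define
\[
\bar w=(1+1/b)V_n(s),\qquad a=\frac{\bar w}b,\qquad z^k=\frac{z^{k-1}+ax^k}{1+a},\qquad u=x^k-z^k.
\]
These quantities are determined before $g^k$ is drawn. Consider
\[
\Phi_k=f(z^k)-f^*+\frac{w_k}2\|x^{k+1}-z^k\|^2.
\]
Lemma~\ref{l:step}, with $w=w_k$ and $\bar g=\E_{k-1}g^k$, gives
\begin{equation}\label{eq:drift}
\E_{k-1}\Phi_k-\Phi_{k-1}\le\ip\zeta u-\frac K2\|u\|^2+\E_{k-1}\frac{v_ky_k}{s_k},
\end{equation}
where
\[
\zeta=\E_{k-1}\big[(a-w_k/b_k)g^k\big],\qquad K=w_{k-1}(1+a)^2-\E_{k-1}w_k.
\]
We estimate both through $\theta=1-b/b_k\in[0,1)$ and $\bar\theta=\E_{k-1}\theta$.

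\emph{Step 3: contraction.} We have $v_{k-1}=V_{n+1}(s)\le\bar w$, so \eqref{eq:V} gives $V_n(s+1)\le v_{k-1}(1+a)$. In particular, $\bar w\le w_{k-1}(1+a)$.

As functions of $y_k$, the factor $1+1/b_k$ is decreasing and $v_k$ is nondecreasing, so their conditional covariance is nonpositive. By Jensen's inequality and $\E_{k-1}y_k\le1$,
\[
\E_{k-1}w_k\le\Big(1+\frac{1-\bar\theta}b\Big)V_n(s+1)\le w_{k-1}(1+a)\Big(1-\frac{\bar\theta}{2b}\Big),
\]
where we used $1+1/b\le2$. Consequently,
\begin{equation}\label{eq:K}
K\ge w_{k-1}(1+a)\Big(a+\frac{\bar\theta}{2b}\Big)\ge\bar w\Big(a+\frac{\bar\theta}{2b}\Big)\ge\frac a2(\bar w+\bar\theta).
\end{equation}

\emph{Step 4: bias.} The monotonicity properties in Step 1, together with $(1+1/b_k)/(1+1/b)\in[b/b_k,1]$, imply
\[
\frac{w_k}{ab_k}=\frac{1+1/b_k}{1+1/b}\cdot\frac{V_n(s_k)}{V_n(s)}\cdot\frac b{b_k}\in[(1-\theta)^2,1].
\]
By H\"older's inequality and $\theta\le1$, we get $\|\zeta\|\le2a\,\E_{k-1}[\theta\|g^k\|]\le2a\bar\theta^{1-1/p}$. Combining this with \eqref{eq:K} and $\bar w+\bar\theta\ge\bar w^{2/p}\bar\theta^{1-2/p}$ gives
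\[
\ip\zeta u-\frac K2\|u\|^2\le\frac{\|\zeta\|^2}{2K}\le\frac{4a\bar\theta^{2-2/p}}{\bar w+\bar\theta}\le4\bar w^{1-2/p}\,\frac{\bar\theta}b.
\]
Now $\bar w\le2\lambda$ and $\bar\theta/b=\E_{k-1}[1/b_{k-1}-1/b_k]$. By telescoping, these terms contribute at most $4(2\lambda)^{1-2/p}$ in expectation over all $k$.

\emph{Step 5: the remaining sum.} Put $j=N-k+1$. Since $1/\lambda\ge1$,
\[
v_k\le\frac1{\sqrt{s_k+j}-\sqrt{s_k}}\le\frac{2b_k}j+\frac1{\sqrt j}.
\]
The weighted AM--GM inequality then gives
\begin{equation}\label{eq:amgm}
\frac{v_k}{s_k}\le\frac2{b_kj}+\frac1{b_k^2\sqrt j}\le\frac4{3b_k^3}+\frac5{3j^{3/2}}.
\end{equation}
We split $\E\sum_kv_ky_k/s_k$ into three parts, using $v_k\le\lambda$ in the first two.
\begin{itemize}
\item Indices with $b_k\le1/\lambda$ contribute at most $\lambda\int_1^{\lambda^{-2}}ds/s=2\lambda\log(1/\lambda)$.
\item Indices with $b_k>1/\lambda$ and $j\le\lambda^{-2}$ contribute at most $\lambda^3\sum_{k:\,j\le\lambda^{-2}}\E y_k\le\lambda$.
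\item For the others, use \eqref{eq:amgm}. In $\sum_{k:\,b_k>1/\lambda}y_k/b_k^3$, the first term is at most $\lambda$, and the rest total at most $\int_{\lambda^{-2}}^\infty s^{-3/2}ds=2\lambda$. Also, $\sum_{j>\lambda^{-2}}j^{-3/2}\le\lambda^3+2\lambda\le3\lambda$. Since $\E y_k\le1$, the contribution is at most $4\lambda+5\lambda$.
\end{itemize}
Sum \eqref{eq:drift} over $k$ and take expectations. Since $\Phi_0\le v_0R^2\le R^2/\sqrt{N+1}$ and $w_N\ge\lambda$, the lemma holds with $z=z^N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:noise}}

Apply Lemma~\ref{l:master} with $p=2$ and $\lambda=1$, and use
\[
f(x^{N+1})\le f(z)+\frac G{2h}\|x^{N+1}-z\|^2+\frac{Gh}2.
\]
The coefficient of $Gh$ is $4+10+1/2\le15$. Taking $h=RN^{-1/4}$ gives the rate. Every exact oracle is a $p$-oracle, and every $p$-oracle is a $2$-oracle. Hence $W\le W_p\le W_2$, and Corollary~\ref{cor:exact} supplies the lower bound. \qed

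\section{Proof of Theorem~\ref{th:holder}: Upper Bounds}\label{a:upper}

Throughout this appendix, $t\le1$. Assumption~\ref{as:2} implies
\begin{equation}\label{eq:holder}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L{1+\nu}\|y-x\|^{1+\nu}.
\end{equation}

\subsection{Noisy Gradients}

For $D\ge1$, let $z$ be given by Lemma~\ref{l:master} with $\lambda=t^\nu D^{\nu-1}\le1$, and put $r=\|x^{N+1}-z\|$. Apply \eqref{eq:holder} at $x=z$ with $y=x^{N+1}$ and with $y=2z-x^{N+1}$. Adding the two inequalities and using $f(2z-x^{N+1})\ge f^*$ gives
\[
\Delta_{N+1}\le2(f(z)-f^*)+2Lr^{1+\nu}.
\]
Moreover, $r^{1+\nu}\le(hD)^{1+\nu}+(hD)^{\nu-1}r^2$ and $(hD)^{\nu-1}=R^\nu\lambda/h$. Therefore
\[
\E\Delta_{N+1}\lesssim\frac1{t\sqrt N}+t\lambda^{1-2/p}+t\lambda\log\frac e\lambda+(tD)^{1+\nu}.
\]
For $p<\infty$, take $D=t^{-\nu/(p-1+\nu)}$. Then $\lambda=D^{-p}$ and $t\lambda^{1-2/p}=(tD)^{1+\nu}=t^\kappa$, while $\lambda\log(e/\lambda)\lesssim\lambda^{1-2/p}$. This gives the upper bound in \eqref{eq:b}.

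For $p=\infty$, take $D=\sqrt\ell$. Then $\log(e/\lambda)\lesssim\ell$ and $t\lambda\ell=(t\sqrt\ell)^{1+\nu}$, which gives the upper bound in \eqref{eq:c}.

\subsection{Exact Gradients}

Following \citet{N}, we treat \eqref{eq:holder} as a quadratic bound with the error
\[
\varepsilon(\eta)=\sup_{r\ge0}\Big\{\frac{Lr^{1+\nu}}{1+\nu}-\frac{r^2}{2\eta}\Big\}.
\]
For $\nu<1$, this equals $\frac{L}{2\beta}(L\eta)^\beta$. For $\nu=1$ and $\eta\le1/L$, it is zero. We obtain
\begin{equation}\label{eq:descent}
f(x^{k+1})\le f(x^k)-\frac{h_k}2\|g^k\|^2+\varepsilon(h_k).
\end{equation}
By convexity, for every $z$,
\[
f(x^{k+1})-f(z)\le\frac{\|x^k-z\|^2-\|x^{k+1}-z\|^2}{2h_k}+\varepsilon(h_k).
\]
Set $M_k(0)=\Delta_{k+1}$. Testing $M_k(\tau)$ at $(\tau z+h_kx^{k+1})/(\tau+h_k)$ shows that, for $\tau\ge0$,
\[
M_k(\tau)\le f(z)-f^*+\frac{h_k(f(x^{k+1})-f(z))}{\tau+h_k}+\frac{\|x^{k+1}-z\|^2}{2(\tau+h_k)}.
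\]
Combining the last two displays and minimizing over $z$ gives
\begin{equation}\label{eq:rec2}
M_k(\tau)\le M_{k-1}(\tau+h_k)+\frac{h_k\varepsilon(h_k)}{\tau+h_k}.
\end{equation}

\paragraph{A bound in terms of $b_N$.} Let $T_k=\sum_{i=k}^Nh_i$, with $T_{N+1}=0$, and let $1\le m\le N$. Pass from $M_k(T_{k+1})$ to $M_{k-1}(T_k)$ using \eqref{eq:rec2} for $k>N-m$ and \eqref{eq:rec} for $k\le N-m$. In the latter range, $T_{k+1}\ge mh_N$. Integral comparison gives
\[
\sum_{k=1}^Nh_k^2\|g^k\|^2\le2h^2\log b_N,\qquad
\sum_{k>N-m}\frac{h_k}{T_k}\le1+\log\frac{T_{N-m+1}}{h_N}\le1+\log(mb_N).
\]
Since $T_1\ge Nh_N$, we conclude that
\[
\Delta_{N+1}\le\frac{GR^2b_N}{2hN}+\mathbf 1_{\{m<N\}}\frac{Ghb_N\log b_N}m+\varepsilon(h/G)\big(1+\log(mb_N)\big).
\]
For $\nu<1$ and $b_N\le t^{-2\beta}$, the choice $m=\min\{N,\lceil b_N^2t^{-\beta}\rceil\}$ yields
\begin{equation}\label{eq:bN}
\Delta_{N+1}\lesssim\frac{b_N}{tN}+t^\beta\ell.
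\end{equation}
If instead $b_N>t^{-2\beta}$, then \eqref{eq:bN} follows from Theorem~\ref{th:exact}, because $b_N^2/2\le S\le b_N^2$ and $\psi(S)\lesssim S^{-1/4}\lesssim t^\beta$. For $\nu=1$ and $h\le G/L$, the choice $m=N$ gives \eqref{eq:bN} without its last term.

\paragraph{A bound on $b_N$.} Suppose $b_N>2$, and let $k_0$ be the first index with $b_{k_0}\ge b_N/2$. Summing \eqref{eq:descent} over $k_0\le k\le N$ and using \eqref{eq:bounded} gives
\[
\frac38Ghb_N\le\frac12\sum_{k=k_0}^Nh_k\|g^k\|^2\le G(R+h)+N\varepsilon\Big(\frac{2h}{Gb_N}\Big).
\]
For $\nu<1$, this says $tb_N\lesssim1+N(t/b_N)^\beta$, and hence
\[
b_N\lesssim t^{-1}+t^\nu N^{(1-\nu)/2}.
\]
For $\nu=1$ and $h\le G/L$, it says $b_N\lesssim1/t$. Both conclusions are trivial if $b_N\le2$. Substituting them into \eqref{eq:bN} proves the remaining upper bounds. \qed

\section{Proof of Theorem~\ref{th:holder}: Lower Bounds}\label{a:lower}

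It suffices to realize each term on a separate instance. For $\gamma\ge0$, define the convex function
\[
\varphi_\gamma(u)=\int_0^{|u|}\min\{\gamma,Ls^\nu/4\}\,ds.
\]
Its derivative is bounded by $\gamma$ and is $\nu$-H\"older with constant $L/2$. Integrating only over $[|u|/2,|u|]$ shows that
\begin{equation}\label{eq:phi}
\varphi_\gamma(u)\gtrsim\min\{\gamma|u|,|u|^{1+\nu}\}.
\end{equation}

\subsection{Slow Progress}

Let $\gamma_0=\min\{G/2,(L/4)(R/4)^\nu\}$. Consider
\[
f(x)=\varphi_\sigma(x_1)+\varphi_\gamma(x_2),\qquad\sigma,\gamma\le\gamma_0,\qquad x_1^1=R/2,\quad|x_2^1|\le R/2.
\]
Both assumptions hold with $x^*=0$, and $\varphi_\sigma'=\sigma$ on $[R/4,\infty)$. Suppose that the first coordinate of the oracle is exact, that $\sum_kh_k\le T$, and that $\sigma=\min\{\gamma_0,R/(4T)\}$. Then the first coordinate never falls below $R/4$, so
\[
\Delta_{N+1}\gtrsim\sigma\gtrsim\min\{1,1/T\}.
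\]
We use the second coordinate to make $T$ small in three ways.

\paragraph{Case 1: noise.} Take $\gamma=0$ and add independent symmetric noise $\pm G/2$ to the second coordinate of the gradient. This is an $\infty$-oracle with $b_k\ge\sqrt k/2$. We may take $T=4h\sqrt N/G$, which gives $W_p^\nu\gtrsim\min\{1,1/(t\sqrt N)\}$ for all $p$ and $t$.

\paragraph{Case 2: initial descent.} Take exact gradients, $\gamma=\gamma_0$, and $x_2^1=R/2$. As long as the second coordinate has stayed in $[R/4,\infty)$, its gradient is $\gamma_0$ and its $k$-th step has length at most $h/\sqrt k$. By induction, $x_2^k\ge R/2-2h\sqrt{k-1}\ge R/4$ for $k\le1+1/(64t^2)$. Hence
\[
b_k\ge\frac{\gamma_0}G\min\Big\{\sqrt k,\frac1{8t}\Big\}\quad\text{for all }k.
\]
We may take $T=(h/\gamma_0)(2\sqrt N+8tN)$, which gives $W^\nu\gtrsim\min\{1,1/(t^2N)\}$ for all $t$.

\paragraph{Case 3: oscillation.} Let $\nu<1$ and $N^{-1/2}\le t\le1$. Take exact gradients and
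\[
\gamma=\min\Big\{\gamma_0,\frac L4\Big(\frac h{4\sqrt N}\Big)^\nu\Big\}\asymp\Big(\frac t{\sqrt N}\Big)^\nu.
\]
If $\gamma\sqrt N<G$, then $t^\nu N^{(1-\nu)/2}\lesssim1$. The second term of \eqref{eq:a} is then $\lesssim1/(tN)$, and Case~2 covers it.

Otherwise, put $T=2h\sqrt N/\gamma$, so that $\sigma=\gamma/(8t\sqrt N)\le\gamma$. Define
\[
c_k=\frac{h\gamma}{\sqrt{G^2+k(\gamma^2+\sigma^2)}},\qquad u_k=\sum_{i\ge0}(-1)^ic_{k+i}.
\]
The sequence $c_k$ is convex and decreases to zero. Hence $u_k+u_{k+1}=c_k$ and $c_k/2\le u_k\le c_k$. In particular, $u_1\le R/2$. For $k\le N$, we have $u_k\ge h/(2\sqrt{3N})\ge h/(4\sqrt N)$, so $\varphi_\gamma'(\pm u_k)=\pm\gamma$.

Start from $x_2^1=u_1$. By induction, $x_2^k=(-1)^{k-1}u_k$, $g^k=(\sigma,(-1)^{k-1}\gamma)$, and $\sum_{i\le k}h_i\le2h\sqrt k/\gamma\le T$ for $k\le N$. Thus $\Delta_{N+1}\gtrsim\sigma\asymp t^{\nu-1}N^{-(1+\nu)/2}$.

These cases give all the terms that decrease in $t$, and all claims for $t<N^{-1/2}$.

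\subsection{A Late Excursion with Noise}\label{a:noisy}

Let $f=\varphi_\gamma$ on $\R$ and $x^1=0$. The oracle returns $0$ for the first $N-m$ steps. For the last $m$ steps, we use variants of the oracles of \citet{OW}.

\paragraph{Case 1: $p<\infty$.} Set $\gamma=(G/6)m^{1/p-1}$. With probability $1-1/(2m)$, return $-\gamma$. Otherwise, return $-\gamma+2m(f'(x^k)+\gamma)$. This oracle is unbiased, and its conditional $L^p$ norm is at most $3\gamma(2m)^{1-1/p}\le G$.

With probability at least $1/2$, all $m$ answers equal $-\gamma$. On this event $b_N\le2$, because $m\gamma^2\le G^2$. Hence $x^{N+1}\ge mh\gamma/(2G)=hm^{1/p}/12$, and \eqref{eq:phi} gives
\[
\E\Delta_{N+1}\gtrsim\min\{tm^{2/p-1},(tm^{1/p})^{1+\nu}\}.
\]
For $N^{-1/2}\le t\le1$, take $m=\lfloor t^{-\nu p/(p-1+\nu)}\rfloor\le1/t\le N$. Both terms are then $\asymp t^\kappa$. For $t>1$, take $m=1$ to get $\E\Delta_{N+1}\gtrsim1$.

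\paragraph{Case 2: $p=\infty$.} Set $\gamma=G/(10\sqrt m)$. At step $k=N-m+j$, return $G\xi_j$, where $\xi_j\in\{\pm1\}$ has conditional mean $f'(x^k)/G$. Then $x^{N+1}=-h\sum_{j=1}^m\xi_j/\sqrt{j+1}$.

Generating the signs from independent uniform variables couples them with independent symmetric signs $\xi_j'$ such that $\E|\xi_j-\xi_j'|\le\gamma/G$. Let $Z=\sum_j\xi_j'/\sqrt{j+1}$ and $V=\E Z^2=\sum_{j=1}^m1/(j+1)\ge1/2$. Since $\E Z^4\le3V^2$, H\"older's inequality gives $\E|Z|\ge\sqrt{V/3}$. Hence
\[
\E|x^{N+1}|\ge h\Big(\sqrt{V/3}-\frac{2\gamma\sqrt m}G\Big)\ge\frac h2\sqrt{V/3}.
\]
By Jensen's inequality and \eqref{eq:phi}, $\E\Delta_{N+1}\gtrsim\min\{\gamma t\sqrt V,(t\sqrt V)^{1+\nu}\}$.

For $N^{-1/2}\le t\le1$, take $m=\lceil t^{-\nu}\rceil\le N$. Then $V\asymp\ell$ and $\gamma\asymp t^{\nu/2}\ge(t\sqrt\ell)^\nu$, because $t\ell\le1$. This gives the term $(t\sqrt\ell)^{1+\nu}$. For $t>1$, the choice $m=1$ again gives $\E\Delta_{N+1}\gtrsim1$.

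\subsection{A Late Excursion with Exact Gradients}

A differentiable objective leaves an exact oracle no freedom, so the delay must come from the dynamics. Put $\eta=h/G$. Fix $\mu\in(0,1/256]$, $\gamma\in(0,G/3]$, and $m=\min\{N,\lfloor G^2/\gamma^2\rfloor\}$. In $\R^{m+1}$, with standard basis $e_i$ and $e_0=0$, define
\[
v_0=\frac{e_1}{64},\qquad v_j=-e_j+\frac{e_{j-1}}8+\sum_{i=1}^{j-1}a_ie_i\quad(1\le j\le m+1),\qquad a_i=\frac1{16(m+1-i)}.
\]
All these vectors have squared norm at most $2$. Let $\mathcal C$ be their convex hull, and set
\[
F(u)=\max_{v\in\mathcal C}\Big\{\ip vu-\frac\mu2\|v\|^2\Big\},\qquad f(x)=\eta\gamma^2F\Big(\frac x{\eta\gamma}\Big).
\]
The function $F$ is convex, with $\nabla F(u)=P_{\mathcal C}(u/\mu)$. Since $0\in[v_1,v_0]$, its minimum is $F(0)=0$. Furthermore, $\|\nabla f\|\le G$ and
\begin{equation}\label{eq:Fholder}
\|\nabla f(x)-\nabla f(y)\|\le\min\Big\{3\gamma,\frac{\|x-y\|}{\mu\eta}\Big\}\le\frac{(3\gamma)^{1-\nu}}{(\mu\eta)^\nu}\|x-y\|^\nu.
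\end{equation}
In the variables $u^k=x^k/(\eta\gamma)$, the method is $u^{k+1}=u^k-\nabla F(u^k)/b_k$.

\paragraph{The delay.} Let $K=N-m+1$, and consider the auxiliary scalar recursion
\[
q_{k+1}=\Big(1-\frac1{\mu\tilde b_k}\Big)q_k,\qquad\tilde b_k^2=1+\frac{\gamma^2}{G^2}\sum_{i\le k}q_i^2.
\]
The quantity $\max_{k\le K}|q_k|$ is continuous in $q_1$, vanishes at $q_1=0$, and is at least $1$ at $q_1=1$. Choose $q_1$ so that it equals $1$.

Then $\tilde b_1\le2$. If $\tilde b_k\le2$ for some $k<K$, then $|q_{i+1}|\ge127|q_i|$ for all $i\le k$. This implies $\sum_{i\le k+1}q_i^2\le2$, and so $\tilde b_{k+1}\le2$. By induction, $|q_K|=1$ and $|q_k|\le127^{k-K}$ for $k\le K$. Changing the sign of $q_1$ if necessary, we have $q_K=-1$.

Every $q_ke_1$ with $k\le K$ lies in $[v_1,v_0]\subset\mathcal C$. Therefore the method started from $u^1=\mu q_1e_1$ follows $u^k=\mu q_ke_1$ for $k\le K$. In particular,
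\[
\|x^1\|\le\mu\eta\gamma,\qquad u^K=-\mu e_1,\qquad\sum_{k<K}\|\nabla F(u^k)\|^2\le1.
\]

\paragraph{The excursion.} Write $U_j=u^{K+j-1}$. We prove by induction that $\nabla F(U_j)=v_j$ for $1\le j\le m+1$. The case $j=1$ is clear.

Let $j\ge2$ and suppose the claim holds for smaller indices. Then $b_{K+j-2}^2\le1+(1+2m)\gamma^2/G^2\le4$, so
\[
U_j=-\mu e_1-\sum_{l=1}^{j-1}\theta_lv_l\qquad\text{with }\theta_l\in[1/2,1].
\]
The coordinates $i\ge j$ of $U_j$ vanish. Each coordinate $i<j$ is at most $1$ and at least $1/2-\mu-1/8-(m-i)a_i\ge1/4$. With $A_j=\sum_{i<j}a_i(U_j)_i\ge0$, it follows that
\[
\ip{v_j}{U_j}\ge A_j+\frac1{32},\qquad
\ip{v_l}{U_j}\le
\begin{cases}
A_j,&l>j,\\
A_j-1/8,&1\le l<j,\\
1/64,&l=0.
\end{cases}
\]
For every $l\ne j$, we therefore have $\ip{v_j-v_l}{U_j}\ge1/64\ge4\mu\ge\mu\ip{v_j-v_l}{v_j}$. This is the optimality condition for $P_{\mathcal C}(U_j/\mu)=v_j$, and the induction is complete.

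Since $U_{m+1}=u^{N+1}$ and $F(U_{m+1})\ge A_{m+1}+1/32-\mu\ge A_{m+1}$, we obtain
\begin{equation}\label{eq:harm}
\Delta_{N+1}\ge\frac{\eta\gamma^2}{64}\sum_{i=1}^m\frac1i.
\end{equation}

\paragraph{Final bound.} For $\nu<1$, choose
\[
\mu=\min\Big\{\frac1{256},\frac1t\Big\},\qquad\gamma=\frac13\min\Big\{G,\big(L(\mu\eta)^\nu\big)^{1/(1-\nu)}\Big\}.
\]
Both assumptions hold, by \eqref{eq:Fholder} and $\|x^1\|\le\mu h\le R$.

If $N^{-1/2}\le t\le1$, then $\gamma\asymp t^{\nu/(1-\nu)}$, $\eta\gamma^2\asymp t^\beta$, and $m\gtrsim\min\{t^{-2},t^{-2\nu/(1-\nu)}\}$. The harmonic sum is at least $\max\{1,\log m\}\gtrsim\ell$, so \eqref{eq:harm} gives the term $t^\beta\ell$. If $t>1$, then $\mu\eta\gtrsim1$ and $\gamma\gtrsim1$, so $\Delta_{N+1}\gtrsim1$.

For $\nu=1$ and $h\ge256G/L$, choose $\mu=1/(L\eta)$ and $\gamma=\min\{G/3,LR\}$. Both assumptions hold again, and \eqref{eq:harm} gives $\Delta_{N+1}\gtrsim1$. This completes the proof of Theorem~\ref{th:holder}. \qed

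\end{document}
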